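# Limits of Graph Optimization for Memory-aware Scheduling: A Tight Exponent for Parallel Branches under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong et al. identified parallel branches as the runtime bottleneck of peak-memory scheduling, and addressed it with sub-graph fusion, variable pruning and partitioning. We determine how far any exact method can go in the worst case. For a computation graph with $N$ operators, description size $m$ and a fixed number $w\ge2$ of branches, dynamic programming visits up to $\Theta(N^w)$ states. We compute the optimal peak in time $\tilde O(m+N^{w-1})$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $w-1$ is optimal for every $w\ge4$, by a construction with $O(N^2)$ input tensors. Under the same assumptions, the exponent is at least $w-2$ even with one input, unit-size tensors and bounded degree. It follows under SETH that, on general graphs with $w\ge4$ branches, no routine with exponent below $w-1$ can always remove 1% of the operators, or always find a balanced cut, while preserving optimality.

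## I. Introduction

The order in which the operators of a neural network run decides which tensors are stored together, and hence whether the network fits on a small device. Finding the best order is NP-hard even when all tensors have the same size [2]. SERENITY [3] uses dynamic programming over sets of executed operators, and HMCOS [4] applies that approach hierarchically.

Zhong, Li, Liang, Wang and Huang [1] found that these schedulers slow down sharply on multi-scale networks, and traced the slowdown to parallel branches. Their scheduler fuses sub-graphs into hyper-nodes, partitions the result, and solves a pruned integer linear program (ILP). It is very effective on their benchmarks. This raises the question of whether stronger fusion, pruning or partitioning could remove the bottleneck altogether.

NP-hardness does not answer the question. With a fixed number $w$ of branches, dynamic programming has only $O(N^w)$ states, so the issue is the exponent. There is also reason for optimism: on series-parallel graphs without shared tensors, graph transformations alone solve the problem [5]. To our knowledge, for general graphs with $w$ branches, neither a better exponent nor a lower bound growing with $w$ was known.

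In this paper, we determine the exponent under SETH. Our contributions are as follows.

- **Faster exact scheduling.** For fixed $w\ge2$, we compute the optimal peak in time $\tilde O(m+N^{w-1})$. For $w\ge3$, we find an optimal schedule in the same time (Theorem IV.1).
- **A matching lower bound.** Under SETH, for every $w\ge4$ and $\varepsilon>0$, time $\tilde O(m+N^{w-1-\varepsilon})$ is impossible. The hard graphs are $w$ disjoint paths sharing $O(N^2)$ input tensors (Theorem IV.5).
- **Unit-size tensors.** Under SETH, for every $w\ge4$, time $\tilde O(N^{w-2-\varepsilon})$ is impossible even with one input, unit sizes and in-degree two (Theorem IV.7). This is a case of classical register sufficiency. For this restricted class, a gap of one in the exponent remains.
- **Limits of fusion and partitioning.** Under SETH, on general graphs with $w\ge4$, exponent $w-1$ is already needed to shrink every graph by a constant factor, or to find a balanced cut, without losing optimality (Theorem V.1).

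These are worst-case results, and they are consistent with the measurements in [1].

## II. Preliminaries

We use the memory model of the ILP in [1], which allows a set of input tensors.

**Definition 1 (Computation Graph).** A computation graph $G=(V,E)$ is a directed acyclic graph on $N$ operators. Each operator $v$ produces one tensor of integer size $S_v\ge0$ and has an integer extra size $ES_v$. An edge $(u,v)$ means that $v$ reads, or *consumes*, the tensor of $u$. *Input* tensors have a nonnegative integer size, no producer and at least one consumer. Some tensors, including all those without consumers, are *outputs*. The description size $m$ is $N$ plus the number of tensor–consumer pairs.

**Definition 2 (Memory Footprint).** A *state* is a set $X\subseteq V$ closed under ancestors. A tensor is *live* at $X$ if both of the following hold:

- it is an input, or its producer is in $X$;
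- it is an output, or it has a consumer outside $X$.

The *transient footprint* $t(X)$ is the total size of the live tensors. Executing an available operator $v$ at $X$ has *stable footprint*
$$s(X,v)=t(X)+S_v+ES_v .$$
We assume $s(X,v)\ge\max\{t(X),t(X\cup\{v\})\}$. This is automatic when $ES_v\ge0$. It also covers the hyper-nodes of [1], whose extra size can be negative.

**Definition 3 (Branches).** A graph has *$w$ branches* if $V$ can be partitioned into $w$ possibly empty sets, each totally ordered by the ancestor relation. Edges between branches are allowed. The least such $w$ is the width of the graph. For fixed $w$, a partition can be found in linear time [6].

**Problem (Memory-aware Scheduling).** A *schedule* is a topological order of $V$, and its *peak* is its largest stable footprint. Find the minimum peak $\mathrm{OPT}(G)$. The decision version asks whether $\mathrm{OPT}(G)\le M$ for a budget $M\ge0$.

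Unless stated otherwise, $w$ is a constant. The notation $\tilde O$ hides factors polynomial in $\log m$ and in the bit length of the numbers in the instance.

Our lower bounds start from $k$-Orthogonal Vectors ($k$-OV). The input consists of vectors $a_{i,p}\in\{0,1\}^d$ for $1\le i\le k$ and $0\le p<n$. For $x\in\{0,\dots,n-1\}^k$, put
$$A_r(x)=\sum_{i=1}^k a_{i,x_i}[r].$$
The question is whether some $x$ is *orthogonal*, meaning that $A_r(x)\le k-1$ for all $r=1,\dots,d$. By repeating vectors, we may assume $n=2^\ell$ with $\ell\ge1$.

**Fact ([7]; see [8] for general $k$).** Under SETH, for every $k\ge2$ and $\varepsilon>0$, $k$-OV with $d=O(\log^2n)$ cannot be solved in time $O(n^{k-\varepsilon})$.

## III. How Shared Tensors Couple Parallel Branches

Describe a partial schedule by the number $x_i$ of operators executed on each branch $i$. Suppose that an input tensor of size $\beta$ is read by operator $p$ of branch 1 and operator $q$ of branch 2. Its contribution to the footprint is
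$$\beta-\beta\,[x_1\ge p\text{ and }x_2\ge q],$$
where brackets denote an indicator. This example suggests two observations.

- Progress on one branch never increases the marginal cost of progress on another. That is, the footprint is submodular. We use this to remove one dimension from the dynamic program.
- Shared tensors can realize any function of two branches whose mixed differences are nonpositive. A table of bits acquires this property when we add a steep concave function of the total progress. That function forms a ridge which every schedule must cross, and the table decides where crossing is possible.

A ridge in a $w$-dimensional grid has $w-1$ dimensions. The next section turns this intuition into matching bounds.

## IV. The Optimal Exponent of Network Scheduling

We first give the algorithm, then the matching lower bound, and finally the construction with unit-size tensors. A *grid path* in $\prod_i\{0,\dots,L_i\}$ goes from $0$ to the top corner, increasing one coordinate by one at each step.

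### A. Scheduling with Backward Steps

**Theorem IV.1.** For every fixed $w\ge2$, the optimal peak of a graph with $w$ branches can be computed deterministically in time $\tilde O(m+N^{w-1})$. For $w\ge3$, an optimal schedule can be computed in the same time.

The algorithm keeps only the furthest position reached on the first branch. This is safe because, as we show, allowing the scheduler to undo work does not change the optimum.

*1) Grid Formulation.* Fix a budget $M$. Split each operator $v$ into a start event $v^-$ and a finish event $v^+$. Branch $i$ becomes a sequence of $L_i\le2N$ events. We identify a point $x\in\Lambda=\prod_i\{0,\dots,L_i\}$ with the set containing the first $x_i$ events of each branch $i$.

Let $W$ be the sum of the absolute values of all sizes and extra sizes. Write $S_\tau$ for the size of a tensor $\tau$, and define
$$\begin{aligned}
f(x)={}&\sum_{\tau\text{ input}}S_\tau+\sum_{v^-\in x}(S_v+ES_v)-\sum_{v^+\in x}ES_v\\
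&-\sum_{\tau\text{ not an output}}S_\tau\,[u^+\in x\text{ for every consumer }u\text{ of }\tau]\\
&+(M+W+1)\sum_{(u,v)\in E}\big([v^-\in x]-[v^-\in x\text{ and }u^+\in x]\big).
\end{aligned}$$
A point is *feasible* if $f(x)\le M$. A sequence is feasible if all its points are.

**Lemma IV.2.** The function $f$ is submodular: $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It can be evaluated in time $\tilde O(1)$ after $\tilde O(m)$ preprocessing. Moreover, $\mathrm{OPT}(G)\le M$ if and only if a feasible grid path exists.

*Proof.* Terms that depend on one coordinate satisfy the inequality with equality. Every other term is a nonpositive multiple of an indicator $[x\ge\delta]$, and such indicators are supermodular. Hence $f$ is submodular. It is a weighted sum of $O(m)$ indicators $[x\ge\delta]$, so a range tree for dominance sums [9] gives the stated evaluation time.

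If $x$ starts an operator before one of its parents finishes, the last line of the definition forces $f(x)>M$. Otherwise the finished operators form a state $X$, and
$$f(x)=t(X)+\sum_{v\text{ started but unfinished}}(S_v+ES_v).$$
Every summand is nonnegative by Definition 2.

A schedule of peak at most $M$ gives a feasible path by starting and finishing each operator in turn. Conversely, given a feasible path, order the operators by their finish events. This order is topological. Just before $v^+$, we have $s(X,v)\le f(x)\le M$. ∎

*2) Backward Steps.* Let $\|x\|_+=\sum_i\max\{x_i,0\}$. A *walk* is a sequence $x^0=0,x^1,\dots,x^L$ with $\|x^j-x^{j-1}\|_+\le1$ for all $j$. Each step therefore adds at most one event and may remove any number. The next lemma adapts the monotonicity argument of Bienstock and Seymour [10].

**Lemma IV.3.** For any submodular function on a grid, if a feasible walk reaches the top corner, then a feasible grid path exists.

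*Proof.* Among such walks of a fixed length $L$, choose one that minimizes $\sum_jf(x^j)$ and, subject to that, $\sum_j\|x^j\|_1$. Suppose that $x^{j-1}\not\le x^j$. Then $2\le j\le L-1$. Put $I=x^{j-1}\wedge x^j$ and $J=x^{j-1}\vee x^j$.

If $f(J)<f(x^j)$, replace $x^j$ by $J$. The result is a feasible walk, because $J\ge x^j$ and $\|J-x^{j-1}\|_+=\|x^j-x^{j-1}\|_+$. This contradicts minimality.

Otherwise, submodularity gives $f(I)\le f(x^{j-1})$. Replace $x^{j-1}$ by $I$. The result is a feasible walk, because $I\le x^{j-1}$ and $\|x^j-I\|_+=\|x^j-x^{j-1}\|_+$. Since $I\ne x^{j-1}$, this also contradicts minimality.

Thus the walk is nondecreasing. Deleting repeated points gives a grid path. ∎

*3) Searching Along a Branch.* Write a point as $(p,y)$, where $p$ is its first coordinate and $y$ lies in the grid $\Lambda'$ of the remaining coordinates. We use a simple version of the Monge range structure of Kaplan et al. [11].

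**Lemma IV.4.** After $\tilde O(N^{w-1})$ further preprocessing, given $q$ and $y$, we can find in time $\tilde O(1)$ the largest $p\le q$ with $f(p,y)\le M$, and the smallest $p>q$ with $f(p,y)>M$. In either case we can report that none exists.

*Proof.* Fix coordinates $3,\dots,w$, for which there are $O(N^{w-2})$ choices. Write $C(p,j)$ for $f$ as a function of the first two coordinates. By submodularity, $C(p',j)-C(p,j)$ is nonincreasing in $j$ whenever $p<p'$.

Build a balanced binary tree on the values of $p$. At a node with left interval $I$ and right interval $J$, consider the comparisons
$$\min_{J}C(\cdot,j)\le\min_{I}C(\cdot,j),\qquad \max_{J}C(\cdot,j)\le\max_{I}C(\cdot,j).$$
Each one, once true, stays true as $j$ grows. Store the first $j$ at which each holds, or $\infty$ if there is none.

Given these thresholds in a subtree, one descent finds a minimizer or maximizer of that subtree for any $j$. We can therefore compute all thresholds bottom-up by binary search, in time $\tilde O(N)$ per tree. Each query is a search in the tree that inspects $O(\log N)$ subtree minima or maxima. ∎

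**Algorithm 1: Furthest-Position Scheduling**

```
for y in Λ' in lexicographic order:
    q ← 0 if y = 0, otherwise max{ R(y − e_i) : y_i > 0 }
    find the largest p ≤ q with f(p, y) ≤ M
    if there is none:
        R(y) ← −∞
    else:
        R(y) ← the largest p' such that (p,y), ..., (p',y) are all feasible
accept if and only if R(top corner of Λ') = L_1
```

*Proof of Theorem IV.1.* Algorithm 1 runs in time $\tilde O(m+N^{w-1})$ by Lemmas IV.2 and IV.4.

If $R(y)$ is finite, then a feasible walk reaches $(R(y),y)$. This follows by induction, since moving from $(q,y-e_i)$ to $(p,y)$ with $p\le q$ is a legal step. By Lemma IV.3, acceptance implies that a feasible grid path exists.

Conversely, fix a feasible grid path. We show by induction along it that $R(y)\ge p_1$ for each of its points $(p_1,y)$. Let $(p_0,y)$ be its first point with this $y$. The algorithm has $q\ge p_0$, so it chooses $p\ge p_0$. If $p\ge p_1$, we are done. Otherwise $(p,y),\dots,(p_1,y)$ lie on the path and are feasible, so again $R(y)\ge p_1$. Hence the algorithm accepts. Binary search on $M$ now gives $\mathrm{OPT}(G)$.

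To recover a schedule, trace the maximizing predecessors back from the top of $\Lambda'$. This gives a grid path $y^0,\dots,y^T$ with $T\le2N$. The accepting walk lies in $\{0,\dots,L_1\}\times\{y^0,\dots,y^T\}$, a two-dimensional grid on which $f$ is submodular. By Lemma IV.3, this grid contains a feasible path. Breadth-first search finds one in time $\tilde O(N^2)$, which is within the bound for $w\ge3$. ∎

### B. A Matching Lower Bound

**Theorem IV.5.** Under SETH, for every $w\ge4$ and $\varepsilon>0$, no algorithm decides whether $\mathrm{OPT}(G)\le M$ for graphs with $w$ branches in time $\tilde O(m+N^{w-1-\varepsilon})$. This holds even if the operators form $w$ disjoint paths, there are $O(N^2)$ input tensors, every tensor has at most two consumers, sizes are polynomial in $N$, and all extra sizes are zero.

In other words, Algorithm 1 has the best possible exponent, whatever fusion, pruning or ILP solver a competing exact method uses.

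*1) Realizing a Function as a Footprint.* Consider an integer function on $\prod_{i=1}^w\{0,\dots,n_i\}$, with all $n_i\ge1$, of the form
$$F(x)=\sum_i\alpha_i(x_i)-\sum_{i<j}\sum_{p=1}^{x_i}\sum_{q=1}^{x_j}\beta_{ij}(p,q),\qquad\beta_{ij}\ge0.\tag{1}$$
Given integer *tolls* $h_i\ge0$ and an integer $\mu\ge0$, call a grid path *admissible* if each step $x\to x+e_i$ satisfies
$$\max\{F(x),F(x+e_i)\}+h_i\le\mu .$$

**Lemma IV.6.** From the integer tables $\alpha_i,\beta_{ij}$, the tolls and $\mu$, one can construct in time $\tilde O(N^2)$ a budget $M$ and a graph $G$ with $w$ branches and $N=2\sum_in_i$ operators, such that $\mathrm{OPT}(G)\le M$ if and only if an admissible path exists.

*Proof.* By adding nonnegative constants to the $\alpha_i$, and their sum to $\mu$, we may assume $\alpha_i\ge1$. Let $P$ be the sum of all entries $\beta_{ij}(p,q)$. Put $H=\mu+P+1$ and $M=\mu+P+H$, so that $M<2H$.

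Branch $i$ is the path $u_{i,1},v_{i,1},\dots,u_{i,n_i},v_{i,n_i}$. Its first operator reads an input of size $\alpha_i(0)$. The tensor of $u_{i,p}$ has size $H+h_i$, and that of $v_{i,p}$ has size $\alpha_i(p)$. For all $i<j$, $p$ and $q$, an input of size $\beta_{ij}(p,q)$ is read by $u_{i,p}$ and $u_{j,q}$. All extra sizes are zero.

In a schedule of peak at most $M$, each $u_{i,p}$ is immediately followed by $v_{i,p}$. Indeed, at the first exception the next operator would be some $u_{j,q}$, and the footprint would be at least $2H$.

Schedules with this property correspond to grid paths. At the point $x$, the transient footprint is $F(x)+P$. The two operators in the step $x\to x+e_i$ have stable footprints
$$F(x)+P+H+h_i\qquad\text{and}\qquad F(x+e_i)+P+H+h_i .$$
Both are at most $M$ exactly when the step is admissible. ∎

*2) The Ridge Construction.*

*Proof of Theorem IV.5.* Take an instance of $k$-OV with $k=w-1\ge3$. The grid has $k$ *selector* coordinates $x_i\in\{0,\dots,n-1\}$ and one *clock* coordinate $c\in\{0,\dots,d(kn+1)\}$. Write $c=dj+r$ with $0\le r<d$, and put
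$$z=\sum_ix_i+j-kn,\qquad F(x,c)=A_{r+1}(x)-2k\cdot dz\,(dz+2r-d+1).$$
Each selector has toll $k$, the clock has toll $0$, and $\mu=k-1$.

We first check that $F$ has the form (1). Let $\gamma(\xi)=\xi(\xi-d+1)$. Since $dz+r=d\sum_ix_i+c-dkn$,
$$F(x,c)=\sum_ia_{i,x_i}[r+1]-2k\,\gamma\Big(d\sum_ix_i+c-dkn\Big)+2k\,\gamma(r).$$
As $r$ depends only on $c$, this is a sum of functions of at most two coordinates. The *mixed difference* of a function $\varphi(p,q)$ is
$$\varphi(p,q)-\varphi(p-1,q)-\varphi(p,q-1)+\varphi(p-1,q-1).$$
For two selectors, the mixed difference of $F$ is $-4kd^2$. For a selector and the clock, it is at most $2-4kd<0$. Let the $\beta$ entries be the negated mixed differences. Telescoping then gives (1), with numbers polynomial in $n$.

If $z\ne0$, then $dz$ and $dz+2r-d+1$ are nonzero integers of the same sign, because $|2r-d+1|<d$. Therefore
$$F(x,c)\le-k\ \text{ if }z\ne0,\qquad F(x,c)=A_{r+1}(x)\ge0\ \text{ if }z=0.\tag{2}$$

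- *Suppose $x$ is orthogonal.* Move the selectors to $x$ while $c=0$, then run the clock to its end, and then finish the selectors. The first stage has $z<0$ and the last has $z>0$, so their steps are admissible by (2). During the middle stage $F\le k-1$, by (2) and orthogonality.
- *Suppose an admissible path exists.* Along it, $z$ starts negative, ends positive, and increases by $0$ or $1$ per step. By (2), a selector step cannot have an endpoint with $z=0$, since its toll is $k>\mu$. So the path enters, traverses and leaves the set $z=0$ by clock steps only. It therefore visits $r=0,\dots,d-1$ at $z=0$ with a single value of $x$. At each of these points $A_{r+1}(x)\le k-1$, so $x$ is orthogonal.

Lemma IV.6 gives a graph of the stated kind with $N=O(nd)$ and $m=O(N^2)$. An algorithm with the excluded running time would solve $k$-OV in time $\tilde O(n^2+n^{k-\varepsilon})$. Since $k\ge3$, this contradicts SETH. ∎

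### C. A Lower Bound with Unit-size Tensors

The preceding construction uses large tensors and operators with many inputs. We now remove both, at the cost of one in the exponent. Call a graph *uniform* if:

- it has one input and one output;
- all tensor sizes are $1$ and all extra sizes are $0$;
- each operator reads at most two tensors, and each tensor has at most three consumers.

**Theorem IV.7.** Under SETH, for every $w\ge4$ and $\varepsilon>0$, no algorithm decides whether $\mathrm{OPT}(G)\le M$ for uniform graphs with $w$ branches in time $\tilde O(N^{w-2-\varepsilon})$.

The difficulty is that a toll of height $h$ now costs $\Theta(h)$ operators per selector step, so we can afford only very small tolls. Meanwhile, the clock must release many tensors, one at a time, without ever making enough room for a selector to move. We achieve this by releasing them in bit-reversal order.

Take an instance of $k$-OV with $k=w-1$, and a target $\theta\in\{0,\dots,k(n-1)\}$. We build an instance that has a schedule within budget if and only if some orthogonal $x$ has $\sum_ix_i=\theta$. Extend all vectors by $a_{i,p}[0]=a_{i,p}[d+1]=0$, and put
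$$z=\sum_ix_i-\theta,\qquad g=2k\ell+6k,\qquad h=2g+k+2d+1 .$$

*1) Operator Types.* The graph consists of a *stem*, a *tail*, and $k+1$ *worker* paths: one clock and $k$ selectors. Each worker operator reads the tensor of its predecessor, which we call its *carry*. The carry of the first operator of a worker is a stem tensor reserved for it. Worker operators have three types.

- **Up:** its carry is also read by the tail.
- **Down:** it also reads a stem tensor that no other worker operator reads.
- **Share:** it also reads a stem tensor that has exactly two worker consumers, one in the clock and one in a selector.

The stem is a path that starts from the input and produces the $Q$ required stem tensors, one per operator. Its last tensor is the first carry of the clock. The tail is a path that starts from the last tensor of the clock. Each tail operator reads one further tensor, and these tensors are the carries of the Up operators and the last tensors of the selectors.

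This graph is uniform. The stem, clock and tail form one path, so there are $k+1=w$ branches.

Call a state *active* if it contains the whole stem and no tail operator. Every state in which the clock has started but not finished is active. After the stem alone, $t=Q$. Between active states, an Up changes $t$ by $+1$ and a Down by $-1$. A Share changes it by $-1$ if its partner has already run, and by $0$ otherwise.

*2) Selectors and Clock.* Selector $i$ consists of *hills* $1,\dots,n-1$. Each hill has $h$ Ups, then its Shares in any order, and then $h-1$ Downs. The selector is at *valley* $x_i$ when it has executed exactly its first $x_i$ hills.

The Shares are specified from the side of the clock. For $1\le i\le k$, $0\le p<n$ and $1\le r\le d+1$, let $\delta=a_{i,p}[r-1]-a_{i,p}[r]\in\{-1,0,1\}$. *Batch* $(i,p,r)$ consists of the following clock operators:

- $1+\delta$ Shares with partners in hill $p$ of selector $i$, replaced by Downs if $p=0$;
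- $1-\delta$ Shares with partners in hill $p+1$ of selector $i$, omitted if $p=n-1$.

With selector $i$ at valley $x_i$, this batch lowers $t$ by
$$0\ \text{ if }x_i<p,\qquad1+\delta\ \text{ if }x_i=p,\qquad2\ \text{ if }x_i>p.\tag{3}$$

Let $\mathrm{rev}$ reverse the $\ell$ bits of a number. *Round* $r$ has phases $j=1,\dots,n$. Phase $j$ consists of the batches $(i,\mathrm{rev}(j-1),r)$ for all $i$, followed by
$$\lfloor(2\theta+k)j/n\rfloor-\lfloor(2\theta+k)(j-1)/n\rfloor$$
Ups. This number is at most $2k$, since $2\theta+k\le2kn$.

*Test* $T_r$ consists of $g_r$ Ups followed by $g_r$ Downs. Here $g_r=g$ for $1\le r\le d$, and $g_0=g_{d+1}=g+k-1$. The whole clock is
$$\text{Up}^h,\ T_0,\ \text{round }1,\ T_1,\ \dots,\ \text{round }d+1,\ T_{d+1},\ \text{Down}^h .$$
Each hill has at most $4(d+1)$ Shares. The stem and tail are linear in the size of the workers. Hence $N=O(kn(d+k\log n))$.

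*3) Footprint Estimates.* Let $\Phi(x,c)$ be the transient footprint of the active state in which the selectors are at valleys $x$ and the clock has executed $c$ operators. Put $B=Q+\theta+h$.

**Lemma IV.8.** For every $x$, the following hold.

(a) Before the clock starts, $\Phi=B-h+z$. After it ends, $\Phi=B-h-(2d+1)z$.

(b) Immediately before and after $T_r$, $\Phi=B+(1-2r)z+A_r(x)$.

(c) At every position within a round, $|\Phi-B|\le(2d+1)|z|+g$.

*Proof.* Before the clock starts, each completed hill contributes $+1$. So $\Phi=Q+\sum_ix_i=B-h+z$, and the opening Ups raise this to $B+z$. A complete test has no net effect. By (3), the batches of round $r$ lower the footprint by
$$2\sum_ix_i+k+A_{r-1}(x)-A_r(x),$$
while its Ups raise it by $2\theta+k$. The net change is $-2z+A_r(x)-A_{r-1}(x)$. This proves (a) and (b).

For (c), we use the standard discrepancy bound for the van der Corput sequence [12]: for $0\le j,p\le n$,
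$$\big|\#\{0\le j'<j:\mathrm{rev}(j')<p\}-jp/n\big|\le\ell.\tag{4}$$
To verify it, split $[0,j)$ into at most $\ell$ aligned dyadic blocks. Bit reversal maps a block of length $2^a$ onto a residue class modulo $n/2^a$. The number of members of that class below $p$ is within $1$ of $2^ap/n$.

Consider the first $j$ complete phases of round $r$. By (3) and (4), their batches release an amount within $2k\ell+2k$ of $2j\sum_ix_i/n$. Their Ups add an amount within $k$ of $2j\theta/n$. An incomplete phase changes the footprint by at most $2k$, and $0\le A_{r-1}(x)\le k$. Together with (b), this gives
$$\big|\Phi-B-(3-2r-2j/n)z\big|\le2k\ell+6k=g .$$
Finally, $|3-2r-2j/n|\le2d+1$. ∎

*Proof of Theorem IV.7.* Put $K=B+g+k-1$ and $M=K+1$. In a uniform graph $s(X,v)=t(X)+1$ and $t(V)=1$. So a schedule has peak at most $M$ exactly when all its states have $t\le K$.

*Suppose $x$ is orthogonal and $z=0$.* Use the following schedule.

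1. Run the stem. Here $t\le Q$.
2. Move the selectors to $x$, one whole hill at a time. Each hill starts with $z\le0$ and raises $t$ by at most $h$. By Lemma IV.8(a), $t\le B$.
3. Run the clock. During the opening Ups and closing Downs, $t\le B$. During rounds, $t\le B+g$. During $T_r$, we have $t\le B+A_r(x)+g_r\le K$.
4. Finish the selectors, one whole hill at a time. Each hill starts with $z\ge0$, so Lemma IV.8(a) again gives $t\le B$.
5. Run the tail. Each operator releases both tensors it reads, so $t$ decreases.

*Conversely, suppose a schedule has $t\le K$ throughout.* For an active state $X$, let $c$ be its clock position. Let $x_i$ count the hills of selector $i$ in which more than $h$ operators have run. We claim:

- (i) $t(X)\ge\Phi(x,c)$;
- (ii) if the next operator increases some $x_i$, then $t(X)\ge\Phi(x,c)+h$.

To see this, bring each selector to valley $x_i$. If it is past the Ups of an unfinished hill, complete that hill, which cannot increase $t$. Otherwise, undo the Ups it has executed in hill $x_i+1$, which lowers $t$ by their number. In case (ii), that number is $h$ for one selector. This proves both claims.

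Now consider the part of the schedule from the start of $T_0$ to the end of $T_{d+1}$. All its states are active. Within a test, $\Phi$ is at least its value before that test. Lemma IV.8(b) and (c) therefore give
$$\Phi(x,c)\ge B-(2d+1)|z|-g$$
throughout this part. If $|z|\le1$, then $\Phi(x,c)+h\ge B+g+k>K$. By (ii), in this part of the schedule, **$x$ cannot change from a state with $|z|\le1$.**

Just after the last Up of $T_0$, (i) gives $K+z\le K$, so $z\le0$. Just after the last Up of $T_{d+1}$, it gives $K-(2d+1)z\le K$, so $z\ge0$. The value $z$ increases only in unit steps, and it cannot move from $-1$ to $0$ between these two moments. Hence $z=0$ at the first moment, and $x$ stays fixed until the second.

Just after the last Up of $T_r$, for $1\le r\le d$, (i) now gives $B+A_r(x)+g\le K$. Thus $A_r(x)\le k-1$, and $x$ is orthogonal with sum $\theta$.

Trying all $\theta$ produces at most $kn$ instances, each of size $\tilde O(n)$. We may assume $\varepsilon\le1$. An algorithm with the excluded running time would solve $k$-OV in time $\tilde O(n\cdot n^{k-1-\varepsilon})$, contradicting SETH. ∎

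## V. Consequences for Graph Optimization

### A. Fusion and Partitioning

To cover future fusion rules as well as existing ones, we allow arbitrary global rewriting.

**Definition 4 (Simplifier).** A *simplifier* maps an instance $(G,M)$ with $w$ branches to an instance $(G',M')$ with $w$ branches and the same answer. It does not increase $m$, and it increases the bit length of the numbers by $O(\log m)$ at most.

Any sub-graph fusion in the sense of [1] that preserves the optimum is a simplifier, since contracting operators cannot increase the width.

**Theorem V.1.** Assume SETH. Fix $w\ge4$, $0<\varepsilon\le1$ and $1/2<\alpha<1$.

(a) No simplifier running in time $\tilde O(m+N^{w-1-\varepsilon})$ reduces every sufficiently large graph with $w$ branches to at most $\alpha N$ operators.

(b) No algorithm with that running time finds, in every sufficiently large graph with $w$ branches, a state $X$ that is a prefix of an optimal schedule and satisfies $(1-\alpha)N\le|X|\le\alpha N$.

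(c) If a simplifier runs in time $\tilde O(N^{w-2-\varepsilon})$ on uniform graphs, then on arbitrarily large uniform graphs it leaves more than $N^{(w-2-\varepsilon)/(w-1)}$ operators for some budget.

A balanced cut that loses nothing always exists, since one can cut an optimal schedule in the middle. Part (b) says that finding such a cut has the same exponent as scheduling the whole graph.

*Proof.* (a) Apply the simplifier $O(\log N)$ times, until a constant number of operators remain, and then use Theorem IV.1. The bit length grows by $O(\log^2m)$ in total. The overall time is $\tilde O(m+N^{w-1-\varepsilon})$, contradicting Theorem IV.5.

(b) Split $G$ into graphs on $X$ and on $V\setminus X$. The tensors live at $X$ are the outputs of the first graph and the inputs of the second. A tensor that is neither produced nor read in a part adds only a constant to that part's footprint, so we omit it there. Since $X$ is a prefix of an optimal schedule, optimal schedules of the two parts concatenate to an optimal schedule of $G$.

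Recurse until the parts have a constant number of operators. The depth is $O(\log N)$. At each level, the description sizes sum to at most $m$ and the operator counts to at most $N$. The total time is again $\tilde O(m+N^{w-1-\varepsilon})$, contradicting Theorem IV.5.

(c) Otherwise, run the simplifier and apply Theorem IV.1 to its output. Uniform graphs have $m=O(N)$, so this takes time $\tilde O(N^{w-2-\varepsilon})$, contradicting Theorem IV.7. ∎

### B. Search-space Pruning

**Corollary V.2.** Consider uniform graphs, with $w$ now part of the input.

(a) Under SETH, there are no constants $\varepsilon>0$ and $c$ for which the problem can be solved in time $O(D^{1-\varepsilon}N^c)$, where $D$ is the number of states.

(b) Unless $\mathrm{FPT}=\mathrm{W}[2]$, the problem cannot be solved in time $\phi(w)N^{O(1)}$ for any computable function $\phi$.

*Proof.* For (a), assume $\varepsilon<1$ and note that $D\le(N+1)^w$. Choose $w\ge4$ with $(1-\varepsilon)w+c<w-2$, and apply Theorem IV.7.

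For (b), Dominating Set with solution size $k$ is W[2]-hard [13]. It is the case of $k$-OV in which each of the $k$ lists consists of the complemented incidence vectors of the closed neighborhoods. The construction of Section IV-C works for every $d$. It produces at most $kn$ instances with $k+1$ branches, in time polynomial in $n$, $d$ and $k$. ∎

## VI. Related Work

**Memory-aware scheduling.** Kayaaslan et al. [14] solve series-parallel graphs in polynomial time when each data item has one consumer. Fradet, Girault and Honorat [5] give optimality-preserving transformations that compress such graphs to a single node.

The closest theoretical work with shared tensors is by Jin et al. [15]. They show that an isolated sub-graph can be replaced by a dominant schedule, and they prove strong NP-hardness on series-parallel graphs of unbounded width. They also solve series-parallel graphs of out-degree $\Delta$ in time $2^{O(\Delta\log\Delta)}N^{O(1)}$. Corollary V.2(b) shows that, on general graphs, bounding both degree and width gives no such algorithm unless $\mathrm{FPT}=\mathrm{W}[2]$.

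Submodularity of the footprint is known. For example, Fomin, Koryabkin and Sheludko [16] use it to compute lower bounds on the peak by minimum cuts.

**Scheduling with bounded width.** Van Bevern et al. [17] prove W[2]-hardness in the width for makespan problems. Bodlaender and Mallem [18] prove XNLP-hardness for Shuffle Product and Directed Bandwidth. Our layout of several selectors and one clock follows the pattern of these reductions. Their objectives differ from ours, and here the tests must also be encoded in a submodular function.

**Techniques.** Lemma IV.3 uses the uncrossing argument from graph searching [10]. Lemma IV.4 adapts Monge range searching [11], and inequality (4) is classical [12]. Our contributions are the resulting scheduling algorithm, the ridge construction, and the unit-size construction.

## VII. Conclusion

For every fixed $w\ge4$, exact memory-aware scheduling with $w$ branches takes time $\tilde O(m+N^{w-1})$, and under SETH this exponent cannot be lowered on general graphs. Under the same assumptions, the same exponent is needed for lossless fusion with a guaranteed constant-factor reduction, and for lossless balanced partitioning. For uniform graphs, our bounds place the exponent between $w-2$ and $w-1$ under SETH. Its exact value there remains open.

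## References

[1] S. Zhong, M. Li, Y. Liang, R. Wang, and R. Huang, "Memory-aware scheduling for complex wired networks with iterative graph optimization," arXiv:2308.13898, 2023.

[2] R. Sethi, "Complete register allocation problems," *SIAM J. Comput.*, 1975.

[3] B. H. Ahn, J. Lee, J. M. Lin, H.-P. Cheng, J. Hou, and H. Esmaeilzadeh, "Ordering chaos: Memory-aware scheduling of irregularly wired neural networks for edge devices," *MLSys*, 2020.

[4] Z. Wang et al., "Hierarchical memory-constrained operator scheduling of neural architecture search networks," *DAC*, 2022.

[5] P. Fradet, A. Girault, and A. Honorat, "Graph transformations for memory peak minimization by scheduling," Inria research report, hal-04688921, 2024.

[6] M. Cáceres, M. Cairo, B. Mumey, R. Rizzi, and A. I. Tomescu, "Sparsifying, shrinking and splicing for minimum path cover in parameterized linear time," *SODA*, 2022.

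[7] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, 2005.

[8] V. Vassilevska Williams, "On some fine-grained questions in algorithms and complexity," *Proc. ICM*, 2018.

[9] J. L. Bentley, "Multidimensional divide-and-conquer," *Commun. ACM*, 1980.

[10] D. Bienstock and P. Seymour, "Monotonicity in graph searching," *J. Algorithms*, 1991.

[11] H. Kaplan, S. Mozes, Y. Nussbaum, and M. Sharir, "Submatrix maximum queries in Monge matrices and Monge partial matrices, and their applications," *SODA*, 2012.

[12] J. G. van der Corput, "Verteilungsfunktionen I," *Proc. Akad. Wet. Amsterdam*, 1935.

[13] R. G. Downey and M. R. Fellows, *Parameterized Complexity*, Springer, 1999.

[14] E. Kayaaslan, T. Lambert, L. Marchal, and B. Uçar, "Scheduling series-parallel task graphs to minimize peak memory," *Theoret. Comput. Sci.*, 2018.

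[15] C. Jin, M. Purohit, Z. Svitkina, E. Vee, and J. R. Wang, "New tools for peak memory scheduling," arXiv:2312.13526, 2023.

[16] I. Fomin, I. Koryabkin, and B. Sheludko, "Peak-memory schedules you can trust: Exact realization, certified optimality, and the limits of recomputation for inference," arXiv:2610.23328, 2026.

[17] R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon, and G. J. Woeginger, "Precedence-constrained scheduling problems parameterized by partial order width," arXiv:1605.00901, 2016.

[18] H. L. Bodlaender and M. Mallem, "The parameterized complexity of scheduling with precedence delays: Shuffle Product and Directed Bandwidth," arXiv:2605.03727, 2026.
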